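# Almost all Latin hypercube designs are generic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A design with $n$ runs is generic when it identifies every corner cut model with $n$ terms. Such a design has minimal linear aberration for all weight vectors at once. Berstein, Maruri-Aguilar, Onn, Riccomagno and Wynn conjectured that generic Latin hypercubes with fixed levels always exist, and their computations in two factors suggested that the proportion of generic ones tends to one. We prove that it does, for equally spaced levels and any number $d$ of factors. For large $n$ and $d\le(\log n)^{1/3}$, the proportion which are not generic is at most $\exp(-c(\log n)^2/d)$. Some restriction on $d$ is necessary, since none is generic when $n\ge3$ and $d>n(n-2)$. The proof shows that the successive $p$-adic digits of an interpolation determinant are hard to predict.

## 1 Introduction

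The algebraic method of Pistone and Wynn (1996) attaches to a design the saturated polynomial models which Gröbner bases select for it. Berstein et al. (2008) measured such a model by its weighted average degree, or linear aberration. They showed that the generic designs of Onn and Sturmfels (1999) are optimal for this criterion. The purpose of this paper is to show that almost every Latin hypercube on equally spaced levels is one of these optimal designs.

A *model* is a finite set $L\subset\mathbb Z_{\ge0}^d$, which we also regard as a set of monomials. A design $D$ with $n=|L|$ runs *identifies* $L$ if the model matrix $M=[x^\alpha]_{x\in D,\alpha\in L}$ is invertible.

**Definition 1.** A *corner cut* is a model of the form $\{\alpha:w\cdot\alpha\le1\}$, where $w$ has positive entries. A design with $n$ runs is *generic* if it identifies all corner cuts with $n$ terms.

**Definition 2.** A *Latin hypercube* (LH) is an $n\times d$ array whose columns are permutations of $0,\dots,n-1$. Its rows are the runs. In a *random* LH the columns are independent and uniform.

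Corner cuts are closed under division of monomials, so an affine change of levels does not affect their identifiability. Definition 2 therefore covers the designs which use the minimum, the maximum or the midpoint of each of $n$ equal segments.

In the original construction of McKay et al. (1979), the levels are drawn from continuous distributions. The design is then generic with probability one, see Pistone et al. (2001, Theorem 30). With prescribed levels there are only finitely many designs and that argument is lost. Berstein et al. (2008, Section 4.1) conjectured that a generic one nevertheless exists for all $d,n\ge2$. For $d=2$ and $n\le15$ they found the proportion of generic designs rising towards one. We know of no published proof of either existence or this limit, even for $d=2$. We prove both for every $d$ and all sufficiently large $n$, and show that existence fails when $d$ is too large.

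The difficulty is the number of models. For fixed $d$ there are at least of order $n^{d-1}\log n$ corner cuts (Wagner, 2002), so it is not enough that each is identified with probability tending to one. The total degree of $\det M$ exceeds the number of levels. Reduction modulo a prime of order $n$ cannot be expected to give a failure probability below order $1/n$. The strong singularity bounds for random matrices, such as those of Kahn et al. (1995) and Karingula and Lovett (2021), use independent entries, whereas $M$ has $n^2$ entries determined by $d$ permutations. Recent anticoncentration bounds for random permutations (Do et al., 2025; Hunter et al., 2026) concern linear statistics.

We take a prime $p$ slightly above $n/2$ and exchange, at random, levels which differ by $p$. This preserves the Latin property and the design modulo $p$. The $k$th $p$-adic digit of the determinant is governed by a form of degree $k$ in the exchanges. An identity for mixed derivatives in two different factors forces these forms to be far from degenerate. For fixed $d$, each of order $\log n$ digits then gains a power of $n$.

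Several ingredients are adapted from earlier work.

- The identity is one of low displacement rank, in the sense of Kailath et al. (1979).
- Differencing over disjoint blocks of Boolean variables, and the passage to an off-diagonal submatrix, follow Gowers and Karam (2022). Their bounds lose a factor $p^2$ in the exponent, which is too much here.
- To avoid that loss we combine frequencies, in the spirit of Halász (1977). We use a variant of Lovett's (2019) subadditivity of analytic rank, based on a cosine inequality like that of Regev and Stephens-Davidowitz (2017).

In Section 2 we collect the facts needed about corner cuts. Section 3 states the main theorem and gives the central argument. Section 4 contains examples which limit what can be true, and Section 5 discusses open questions. Two parts of the proof are deferred to Appendices A and B.

## 2 Corner cuts and the state polytope

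For a model with $n$ terms put $\bar\alpha_L=\sum_{\alpha\in L}\alpha$. Its linear aberration for a weight vector $w$ is $A(w,L)=w\cdot\bar\alpha_L/n$. The *algebraic fan* of a design is the set of models obtained from its ideal by varying the term order. Its *state polytope* is the convex hull of the corresponding vectors $\bar\alpha_L$. The *corner cut polytope* $CC(n,d)$ is formed in the same way from the corner cuts.

**Theorem 1** (Onn and Sturmfels, 1999). *The algebraic fan of a generic design is the set of corner cuts with $n$ terms, and its state polytope is $CC(n,d)$.*

A corner cut defined by $w$ is the only model of its size which minimises $w\cdot\bar\alpha_L$. It is therefore determined by $\bar\alpha_L$, whose entries are less than $n^2$. Hence there are at most $n^{2d}$ corner cuts with $n$ terms.

Until Section 4, and in the appendices, $n$ exceeds an absolute constant and $2\le d\le(\log n)^{1/3}$. The letters $c,C$ denote positive absolute constants. A probability is *negligible* if it is at most $\exp(-c(\log n)^3)$. Put
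$$Q=n^{1/(1000d)}.$$
Then $2^d\le Q\le n^{0.0005}$, and $Q^{1/d}$ exceeds any fixed power of $\log n$.

Fix a corner cut $L$ with $n$ terms and order the factors so that $w_1\le\dots\le w_d$. We call the first two indeterminates $x,y$. From now on subscripts refer to runs, so that run $i$ is $P_i=(x_i,y_i,\dots)$. The *weight* of a polynomial is the largest value of $w\cdot\alpha$ over its terms. Thus $L$ spans the polynomials of weight at most one.

For $\beta\in\mathbb Z_{\ge0}^{d-1}$, let $n_\beta$ be the number of $a$ with $(a,\beta)\in L$. Let $\rho$ be the number of $\beta$ with $n_\beta>0$. Let $\ell_b$ be the number of terms $x^ay^b$ in $L$. Finally, let $\Delta=\lfloor1/w_2\rfloor$ be the largest total degree in the indeterminates other than $x$.

**Lemma 2.**

1. *For each integer $m\ge1$, at least $n/m^d$ monomials have weight at most $1/m$.*
2. *$\ell_0\ge n^{1/d}$, $\rho\le2^dn/\ell_0$ and $\Delta\le\min(\rho,\sqrt{2n})$.*
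3. *$n_\beta\le\ell_1\le(n+1)/3$ for $\beta\ne0$.*
4. *If $\ell_0\le0.51n$, then $w_2\le1-1/(2d)$.*

**Proof.** 1. The map $\alpha\mapsto\lfloor\alpha/m\rfloor$ is at most $m^d$ to one.

2. We have $L\subset[0,\ell_0)^d$. If $n_\beta>0$ then $n_{\lfloor\beta/2\rfloor}\ge\ell_0/2$, and halving is at most $2^{d-1}$ to one. Also, $L$ contains all monomials in $x,y$ of degree at most $\Delta$.

3. The first inequality follows from the ordering of the weights. If $\ell_1>0$, then $(\ell_1-1)w_1+w_2\le1<\ell_0w_1$, so $(2\ell_1-2-\ell_0)w_1+2w_2<1$. Hence $\ell_2\ge2\ell_1-1-\ell_0$, and $n\ge\ell_0+\ell_1+\ell_2\ge3\ell_1-1$.

4. We may assume $w_2>1/2$. Then $n\le\ell_0+(d-1)\ell_1$, so $\ell_1/\ell_0\ge0.96/d$. Now use $w_2\le1-(\ell_1-1)/\ell_0$ and part 2. ∎

We shall use two further known results. By Huxley (1972), the interval $[t,t+t^{0.6}]$ contains a prime for all large $t$. By the Schwartz–Zippel lemma (Schwartz, 1980), a nonzero polynomial of total degree $m$ vanishes with probability at most $m\theta$, if its arguments are independent and take each value with probability at most $\theta$.

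For a prime $p>n/2$, at most two levels share a residue. Suppose that the first column and some of the runs of a random LH have been exposed, and $v$ runs remain. The lemma then applies modulo $p$ to the other coordinates of any remaining run, with $\theta=2/v$.

## 3 Generic Latin hypercubes

**Theorem 3.** *There are absolute constants $c,n_0>0$ such that, for $n\ge n_0$ and $2\le d\le(\log n)^{1/3}$, a random LH is generic with probability at least*
$$1-\exp\bigl(-c(\log n)^2/d\bigr).$$
*In particular, generic LH exist whenever $n\ge\max(n_0,e^{d^3})$.*

Since $2d\log n=o((\log n)^2/d)$, this follows by a union bound from the next result.

**Theorem 4.** *In the same range, a random LH fails to identify any given corner cut with $n$ terms with probability at most $\exp(-c(\log n)^2/d)$.*

**Corollary 5.** *With the probability stated in Theorem 3, a random LH has state polytope $CC(n,d)$. Moreover, for every positive $w$ it identifies a model which minimises $A(w,L)$ among all models with $n$ terms. The same holds simultaneously for all its projections onto subsets of the factors.*

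**Proof.** The first claim is Theorem 1. The $n$ lightest monomials for a small generic perturbation of $w$ form a corner cut and minimise $A(w,L)$. A corner cut in some of the factors is also a corner cut in all of them. ∎

If $\ell_0>n/2+n^{0.98}$, Theorem 4 is proved in Appendix B. For the rest of this section we assume
$$\ell_0\le n/2+n^{0.98}.\tag{1}$$

### 3.1 Reduction modulo a prime

Let $\mathcal P$ be the set of primes in $[n/2+n^{0.98},\,n/2+2n^{0.98}]$. For $p\in\mathcal P$, let $U$ be the span of $L$ over $\mathbb F_p$. We identify the right null vectors of $M$ modulo $p$ with the polynomials in $U$ which vanish on $D$. A *collision* is a pair of runs which agree modulo $p$ in both of the first two coordinates.

**Definition 3.** An LH is *$p$-admissible* if the following hold modulo $p$.

- (a) It has no collision.
- (b) Every nonzero left null vector of $M$ has more than $n/Q$ nonzero entries.
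- (c) For every nonzero $f\in U$ vanishing on $D$, the derivative $\partial f/\partial y$ vanishes at no more than $3n^{0.99}$ runs.

**Lemma 6.** *Let $D$ be a random LH and assume (1).*

1. *Except with negligible probability, $D$ is $p$-admissible for some $p\in\mathcal P$.*
2. *Let $p\in\mathcal P$ and let $1\le h\le\log n$ be an integer. The probability that $D$ is $p$-admissible and $M$ has corank greater than $2h$ modulo $p$ is at most $n^{-h/200}$ plus a negligible term.*

The proof is in Appendix A.

### 3.2 Mixed derivatives

Fix $p\in\mathcal P$ and a $p$-admissible design $D$ for which $M$ has corank $r$ modulo $p$, with $1\le r\le\log n$. Replace the first two coordinates of run $i$ by variables $X_i,Y_i$. We work in the ring of power series in all $X_i-x_i$ and $Y_i-y_i$ over the $p$-adic integers $\mathbb Z_p$. Write $[F]\in\mathbb F_p$ for the constant term of $F$ modulo $p$.

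Reorder rows and columns so that the leading block $M_{11}$, of size $n-r$, is invertible modulo $p$. Put
$$G=M_{22}-M_{21}M_{11}^{-1}M_{12}.$$
This is an $r\times r$ matrix with $[G]=0$. Fix $a,b\in\mathbb Z^r$, both nonzero modulo $p$, and let $g=a^TGb$.

Say that a matrix has *width* at most $m$ if it is a sum of $m$ products of a column and a row. Multiplying by another matrix does not increase the width. Applying a derivation at most doubles it.

**Lemma 7.** *There is a matrix $\Lambda$ of width at most $C(\rho+r)$ such that, for all runs $i,j$,*
$$(X_i-X_j)\,\partial_{X_i}\partial_{Y_j}g=\delta_{ij}\,\partial_{Y_j}g+\Lambda_{ij}.\tag{2}$$
*Moreover $[\partial_{Y_j}g]\ne0$ for at least $n/Q-3n^{0.99}$ runs $j$.*

**Proof.** Put
$$u^T=a^T\bigl(-M_{21}M_{11}^{-1},\ \mathrm{Id}\bigr),\qquad f=\begin{pmatrix}-M_{11}^{-1}M_{12}\\ \mathrm{Id}\end{pmatrix}b,\qquad N=\begin{pmatrix}M_{11}^{-1}&0\\0&0\end{pmatrix}.$$
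For any derivation $\partial$,
$$\partial g=u^T(\partial M)f,\qquad\partial u^T=-u^T(\partial M)N,\qquad\partial f=-N(\partial M)f.$$
Let $M_x,M_y,M_{xy}$ be the matrices of the corresponding derivatives of the monomials at the runs. Then $\partial_{Y_j}g=u_j(M_yf)_j$. Since $[G]=0$, both $[u]$ and $[f]$ are nonzero null vectors of $[M]$. The last assertion now follows from (b) and (c).

Differentiating again gives
$$\partial_{X_i}\partial_{Y_j}g=-u_i(M_xN)_{ij}(M_yf)_j-u_j(M_yN)_{ji}(M_xf)_i+\delta_{ij}u_j(M_{xy}f)_j.\tag{3}$$

Write $\sim$ for equality up to width $O(\rho+r)$. Let $X=\operatorname{diag}(X_i)$. Let $Z$ be the matrix of multiplication by $x$ on the span of $L$, with the $\rho$ monomials whose product with $x$ leaves $L$ sent to zero. Outside those $\rho$ columns the product rule applies, so
$$MZ\sim XM,\qquad M_yZ\sim XM_y,\qquad M_xZ\sim XM_x+M.$$
Also $MN\sim\mathrm{Id}\sim NM$. Hence $NX\sim NXMN\sim NMZN\sim ZN$, and therefore
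$$XM_xN-M_xNX\sim-\mathrm{Id},\qquad XM_yN-M_yNX\sim0.$$
Multiply (3) by $X_i-X_j$ and substitute these two relations to obtain (2). ∎

The diagonal term in (2) carries the nonvanishing of one derivative over to the next. To exploit it we choose directions which can be realised within Latin hypercubes.

Let $j^*$ be the other run with $x_{j^*}\equiv x_j\pmod p$, and $j'$ the other run with $y_{j'}\equiv y_j\pmod p$, when they exist. Both exist for all but $8n^{0.98}$ runs. By (a), $x_{j'}\not\equiv x_j$. Each triple $\{j,j^*,j'\}$ meets at most six others. We can therefore choose a set $\Gamma$ of at least $n/(8Q)$ runs, with pairwise disjoint triples, such that $[\partial_{Y_j}g]\ne0$ for all $j\in\Gamma$. For $j\in\Gamma$ put
$$\partial_j=\partial_{X_j}-\partial_{X_{j^*}},\qquad\partial'_j=\partial_{Y_j}-\partial_{Y_{j'}}.$$
For an integer vector $E$ indexed by a subset of $\Gamma$, put $\partial_E=\sum E_j\partial_j$ and $\partial'_E=\sum E_j\partial'_j$.

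Let $\nu$ be the law of the difference of two independent Poisson variables of mean $1/4$. Its characteristic function is
$$\hat\nu(\theta)=\exp\bigl(-\tfrac12(1-\cos\theta)\bigr).$$

**Lemma 8.** *There is an absolute constant $\kappa\in(0,1)$ with the following property. Let $K$ be the largest integer with $(2/\kappa)^K\le Q$, and let $2\le k\le K$. Then there are disjoint sets $I_1,\dots,I_k\subset\Gamma$ such that the multilinear form*
$$\Psi(E_1,\dots,E_k)=[\partial'_{E_k}\partial_{E_{k-1}}\cdots\partial_{E_1}g],\qquad E_l\in\mathbb Z^{I_l},$$
*behaves as follows. If $E_1,\dots,E_{k-1}$ have independent entries with law $\nu$, then, except with probability $\exp(-n^{0.98})$, the resulting linear form in $E_k$ has at least $n^{0.99}$ nonzero coefficients.*

**Proof.** We choose the sets at random. Put $\Gamma_0=\Gamma$ and $g_0=g$. At step $l+1$, move each element of $\Gamma_l$ independently to $I_{l+1}$ with probability $1/2$, and call the remainder $\Gamma_{l+1}$. Then draw $E_{l+1}$ and put $g_{l+1}=\partial_{E_{l+1}}g_l$. Define
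$$T_l=\{j\in\Gamma_l:[\partial_{Y_j}g_l]\ne0\},\qquad T'_l=\{j\in\Gamma_l:[\partial'_jg_l]\ne0\}.$$
Thus $T_0=\Gamma$. Suppose $l<K$ and $|T_l|\ge\kappa^l|\Gamma|$. We claim that, given the past, both $T_{l+1}$ and $T'_{l+1}$ have at least $\kappa|T_l|$ elements, except with probability $e^{-\kappa|T_l|}$.

Let $B$ be either of the matrices $([\partial_i\partial_{Y_j}g_l])$ and $([\partial_i\partial'_jg_l])$, with $i,j\in T_l$. Apply $\partial_{E_l}\cdots\partial_{E_1}$ to (2) at the entries $(i,j)$, $(i^*,j)$, $(i,j')$ and $(i^*,j')$. Because the triples are disjoint, these derivations annihilate $X_i,X_{i^*},X_j,X_{j'}$. Since $x_{i^*}\equiv x_i$, for either choice of $B$ we obtain
$$(x_i-x_j)(x_i-x_{j'})B_{ij}=\delta_{ij}(x_j-x_{j'})[\partial_{Y_j}g_l]+\Lambda'_{ij}\tag{4}$$
over $\mathbb F_p$, where $\Lambda'$ has rank at most $C2^l(\rho+r)$. The diagonal term is nonzero for every $j\in T_l$. Now $|T_l|\ge2^ln/(8Q^2)$, while $\rho\le n/Q^{999}$ by Lemma 2. So $\operatorname{rank}\Lambda'\le|T_l|/6$.

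Choose disjoint $I,J\subset T_l$, of the largest possible common size $s$, with $B_{IJ}$ invertible. Put $T=T_l\setminus(I\cup J)$. By maximality, $B_{TT}$ agrees off the diagonal with $B_{TJ}B_{IJ}^{-1}B_{IT}$. The multiplier on the left of (4) vanishes on the diagonal and has rank at most three. Hence the left side, restricted to $T\times T$, has rank at most $3s$. It follows that $|T_l|-2s\le3s+|T_l|/6$, that is, $s\ge|T_l|/6$.

Extend $E_{l+1}$ by zero to $\Gamma_l$. Its entries are independent, and each takes any given residue with probability at most $0.93$. Condition on the choices at step $l+1$ for all indices outside $I$. Except with probability $e^{-cs}$, the set $J_1=J\cap\Gamma_{l+1}$ has at least $s/3$ elements.

For $j\in J_1$, the quantity which decides membership of $T_{l+1}$ or $T'_{l+1}$ is $\sum_{i\in I}E_{l+1,i}B_{ij}$ plus a constant. These linear forms are independent, so any $m$ of the quantities vanish together with probability at most $0.93^m$. A union bound over sets of nearly all of $J_1$ shows that at least $c|J_1|$ of them are nonzero, except with probability $e^{-c|J_1|}$. This proves the claim for a small absolute $\kappa$.

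Finally $\kappa^K|\Gamma|\ge n/(8Q^2)\ge n^{0.99}$. Thus $|T'_{k-1}|\ge n^{0.99}$ except with probability $K\exp(-n^{0.99})$. Put $I_k=\Gamma_{k-1}$, and fix a choice of the sets for which the conditional failure probability is no larger than this. ∎

Note that $K$ is of order $(\log n)/d$.

### 3.3 Exchanging levels

In each of the first two columns there are $n-p$ disjoint pairs of levels $\{t,t+p\}$. Let $\omega$ be uniform on $\{0,1\}^{2(n-p)}$, and let $D^\omega$ be obtained by exchanging the pairs which $\omega$ selects. It is an LH congruent to $D$ modulo $p$. Evaluating our power series at $D^\omega$ gives
$$G(\omega)=\sum_{m\ge0}p^mG^{(m)}(\omega),\tag{5}$$
where the entries of $G^{(m)}$ are forms of degree $m$ over $\mathbb Z_p$. Write $g(\omega)=a^TG(\omega)b$ and $e(t)=e^{2\pi it}$. A $p$-adic numerator inside $e(\cdot)$ is read modulo the denominator. Put $\eta=n^{-1/10}$.

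**Lemma 9.** *For $2\le k\le K$ there is a set $\mathcal B\subset\{0,\dots,p-1\}$, with $|\mathcal B|\le\eta p$, such that*
$$\left|\mathbb E\,e\!\left(\frac{\xi g(\omega)+\psi(\omega)}{p^{k+1}}\right)\right|\le\exp(-n^{0.4})$$
*for all $\xi\in\{0,\dots,p-1\}\setminus\mathcal B$ and all polynomials $\psi$ over $\mathbb Z_p$ of degree less than $k$.*

**Proof.** Take the sets of Lemma 8. For $l<k$, form a block from the variables which exchange $x_j,x_{j^*}$, $j\in I_l$. Form a last block from those which exchange $y_j,y_{j'}$, $j\in I_k$. Condition on all other variables, and apply the Cauchy–Schwarz inequality once in each block.

By (5), the numerator has degree at most $k$ modulo $p^{k+1}$. Its $k$-fold difference is therefore $\xi p^k\Psi$, up to signs of the variables. Thus the $2^k$th power of the modulus of the conditional expectation is at most $\mathbb E\,e(\xi\Psi(E_1,\dots,E_k)/p)$, where the entries of the $E_l$ are differences of two fair bits. The signs are immaterial by symmetry.

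Such a difference has characteristic function $(1+\cos\theta)/2$, which lies between $0$ and $\hat\nu(\theta)$. Replacing one block at a time gives the upper bound
$$\varphi(\xi)=\mathbb E_\nu\,e(\xi\Psi/p),$$
in which all entries have law $\nu$. Let $\mathcal B=\{\xi:\varphi(\xi)>\exp(-n^{1/2})\}$. Since $2^k\le Q$, it remains only to bound $|\mathcal B|$.

Let $E$ have independent entries with law $\nu$. The inequality of arithmetic and geometric means, and $(1-\cos\theta_i)(1-\cos\theta'_i)\ge0$, give
$$\mathbb E\cos(\theta\cdot E)\cos(\theta'\cdot E)\ge\exp\Bigl(-\tfrac12\sum_i(1-\cos\theta_i\cos\theta'_i)\Bigr)\ge\mathbb E\cos(\theta\cdot E)\;\mathbb E\cos(\theta'\cdot E).$$
Averages of functions $\cos(\theta\cdot E)$ have nonnegative expectation and are closed under products. Hence $\mathbb E\prod F_t\ge\prod\mathbb EF_t$ for any such averages $F_t$.

For $1\le l<k$, the conditional expectation of $e(\xi\Psi/p)$ given $E_1,\dots,E_l$ is such an average as a function of $E_l$. Applying the inequality successively for $l=1,\dots,k-1$ gives, for any $\xi_1,\dots,\xi_R$,
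$$\prod_{t=1}^R\varphi(\xi_t)\le\mathbb E\prod_{j\in I_k}\prod_{t=1}^R\hat\nu(2\pi\xi_t\Psi_j/p).\tag{6}$$
Here the $\Psi_j$ are the coefficients of $\Psi$ as a linear form in $E_k$.

Suppose $|\mathcal B|>\eta p$. For each nonzero $z\in\mathbb F_p$, at most half the elements $\xi$ of $\mathcal B$ have $\xi z/p$ within $\eta/8$ of an integer. A random choice therefore gives $\xi_1,\dots,\xi_R\in\mathcal B$, with $R=\lceil\log_2p\rceil$, such that
$$\prod_t\hat\nu(2\pi\xi_tz/p)\le\exp(-\eta^2/16)\qquad\text{for every }z\ne0.$$
Then (6) and Lemma 8 yield
$$\exp(-Rn^{1/2})\le\exp(-n^{0.79}/16)+\exp(-n^{0.98}),$$
which is false. ∎

### 3.4 Proof of Theorem 4

Keep $p,D,a,b$ fixed. Let $\Sigma$ be the set of $r\times r$ matrices over $\mathbb Z_p$ which have a left null vector congruent to $a$, and a right null vector congruent to $b$, modulo $p$. Let $\pi_k$ be the probability that $G(\omega)$ is congruent modulo $p^k$ to a member of $\Sigma$.

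Suppose $A,A'\in\Sigma$ are congruent modulo $p^k$. Take $\tilde a\equiv a$ and $\tilde b\equiv b$ with $\tilde a^TA=0$ and $A'\tilde b=0$. Then
$$a^T(A-A')b\equiv\tilde a^T(A-A')\tilde b=0\pmod{p^{k+1}}.$$
So, within $\Sigma$, the first $k$ digits of $A$ determine the next digit of $a^TAb$. Let $A$ run through representatives of $\Sigma$ modulo $p^k$. Then
$$\pi_{k+1}\le\sum_A\frac1p\sum_{\xi=0}^{p-1}\mathbb E\left[\mathbf 1\{G(\omega)\equiv A\bmod p^k\}\;e\!\left(\frac{\xi(g(\omega)-a^TAb)}{p^{k+1}}\right)\right].$$
For $2\le k\le K$, the terms with $\xi\in\mathcal B$ contribute at most $\eta\pi_k$.

For the other terms, expand the indicator as an average of additive characters of $G(\omega)-A$ modulo $p^k$. By (5), each character has the form $e(\psi(\omega)/p^{k+1})$ with $\deg\psi<k$. Lemma 9 gives
$$\pi_{k+1}\le\eta\pi_k+p^{kr^2}\exp(-n^{0.4}).$$
As $k,r\le\log n$, it follows that $\pi_{K+1}\le\eta^{K-1}+\exp(-n^{0.3})$.

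If $D^\omega$ does not identify $L$, then $G(\omega)$ is singular. It then belongs to $\Sigma$ for one of fewer than $p^{2r}$ pairs $(a,b)$. Put $h=\lfloor K/100\rfloor$. For $r\le2h$ we conclude that
$$\Pr_\omega(D^\omega\text{ does not identify }L)\le p^{2r}\bigl(\eta^{K-1}+\exp(-n^{0.3})\bigr)\le n^{-K/20}.$$
When $r=0$ this probability is zero.

Now let $D$ be random. The map $D\mapsto D^\omega$ preserves the uniform distribution, admissibility and the corank modulo $p$. Sum over the fewer than $n$ primes in $\mathcal P$ and use Lemma 6. The probability that $D$ does not identify $L$ is at most
$$n\bigl(n^{-K/20}+n^{-h/200}\bigr)$$
plus a negligible term. Since $K$ is of order $(\log n)/d$, this is at most $\exp(-c(\log n)^2/d)$. ∎

## 4 Examples

The conjecture of Berstein et al. (2008) was stated for all $d,n\ge2$. For equally spaced levels it cannot hold in that form.

**Theorem 10.** *If $n\ge3$ and $d>n(n-2)$, no LH is generic.*

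**Proof.** The constant and the linear terms of any $n-1$ factors form a corner cut: give these factors weight $2/3$ and the others weight $2$.

Centre the levels at zero. In every column $v$ there is a run $j$, possibly the first, with $v_1+v_j=0$. Some $j$ serves for $n-1$ columns. These columns satisfy the two independent equations $\sum_iv_i=0$ and $v_1+v_j=0$, so they are linearly dependent. ∎

**Example 1.** There is no generic LH with three runs and four factors. Up to sign there are only three centred columns, so two of the factors are aliased.

**Example 2.** For fixed $d$, the failure probability in Theorem 3 is not exponentially small in $n$. There is a corner cut with $n$ terms and total degree $k\le\lceil dn^{1/d}\rceil$. It is not identified if $k+2$ runs lie on the main diagonal, which happens with probability at least $n^{-(d-1)(k+2)}$. The proportion of non-generic LH therefore lies between $\exp(-Cd^2n^{1/d}\log n)$ and $\exp(-c(\log n)^2/d)$.

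## 5 Discussion

### 5.1 Generic designs with further properties

The bound in Theorem 3 is smaller than every power of $1/n$. It therefore survives any selection of polynomial cost. Suppose a space-filling or correlation criterion accepts a proportion at least $n^{-m}$ of all LH, for fixed $m$ and $d$. Then almost all accepted designs are generic.

A generic design needs $n$ distinct levels of each factor, since $\{1,x,\dots,x^{n-1}\}$ is a corner cut. Theorem 3 thus also shows that generic configurations exist in the smallest grid which could contain one.

### 5.2 Open questions

Let $n(d)$ be the least sample size from which on generic LH in $d$ factors always exist. Theorems 3 and 10 give
$$\sqrt d<n(d)\le\max(n_0,e^{d^3})+1.$$
We do not know whether $n(d)$ is polynomial in $d$. Our constants are far too large to decide practical sample sizes.

Berstein et al. (2008) also counted maximal fan designs, which identify every model with $n$ terms that is closed under division. The number of such models is too large for our bound. Each use of the Cauchy–Schwarz inequality costs a square root, which limits the present method to $O(\log n)$ digits.

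## Appendix A: Proof of Lemma 6

We assume (1). Apart from Step 1, a prime $p\in\mathcal P$ is fixed and polynomials are over $\mathbb F_p$.

**Step 1: some prime has no collision.** By Huxley's theorem, $|\mathcal P|\ge n^{0.3}$. Project the design onto the $n\times n$ square of the first two factors. For each $p$ there are $2(n-p)^2\le n^2/2$ pairs of cells which would form a collision, and these pairs are disjoint.

Suppose every $p\in\mathcal P$ has a collision. Build a set of occupied cells in $R=\lceil n^{0.1}\rceil$ steps. At each step take the least prime for which the current set contains no collision, and add a collision for that prime. Such a prime exists because $\binom{2R}2<|\mathcal P|$.

A step adds either two cells, in at most $n^2/2$ ways, or one cell, in at most $2R$ ways. Any $m\le2R$ given cells are all occupied with probability at most $(n-2R)^{-m}$. The probability in question is therefore at most
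$$\left(\frac{n^2}{2(n-2R)^2}+\frac{2R}{n-2R}\right)^R\le0.6^R,$$
which is negligible.

**Step 2: separating runs.** We show that the following holds except with negligible probability.

(S) *For every set $T$ of at most $n/Q$ runs and every $i\in T$, there is a polynomial $\phi_i$ of weight at most $1/(4d)$ which is nonzero at $P_i$ and vanishes at all $P_j$ with $j\in T$, $x_j\not\equiv x_i$.*

Put $\lambda=\lceil(\log n)^3\rceil$. Let $U_s$ be spanned by the $s$ lightest monomials, with ties broken in a fixed way, where $m=s\lambda\le n/Q$. These monomials are closed under division, so their degrees are less than $s$. A nonzero member of $U_s$ therefore has at most $2sn^{d-1}$ zeros in $\{0,\dots,n-1\}^d$.

Any $m$ given grid points all belong to $D$ with probability at most $(n-m)^{-(d-1)m}\le e^mn^{-(d-1)m}$. So the polynomial vanishes at $m$ runs with probability at most $(2es)^m/m!\le e^{-m}$. Summing over the $p^s$ polynomials and over $s$ gives a negligible total. Assume, then, that no nonzero member of any such $U_s$ vanishes at $s\lambda$ runs.

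We build $\phi_i$ as a product. Let $T'\ni i$ be the set of runs of $T$ at which the current product is nonzero. If $|T'|\ge4\lambda$, put $s=\lfloor|T'|/\lambda\rfloor$. Evaluation of $U_s$ on $T'$ is injective, and evaluation at $P_i$ is nonzero. Hence some member of $U_s$ is nonzero at $P_i$ and vanishes at $s-1\ge|T'|/(2\lambda)$ other runs of $T'$. Multiply by it. By Lemma 2(1), its weight is at most $1/\lfloor Q^{1/d}\rfloor$.

After $O(\lambda\log n)$ steps, fewer than $4\lambda$ runs remain. Remove those with $x_j\not\equiv x_i$ using factors $x-x_j$, each of weight $w_1\le2n^{-1/d}$. The total weight is at most $1/(4d)$, which proves (S).

Conditions (a) and (S) imply (b). Suppose a left null vector has support $T$, with $0<|T|\le n/Q$, and take $i\in T$. Multiply $\phi_i$ by $y-y_{i^*}$ if $i^*$ exists. By Lemma 2(4) the result lies in $U$. Among the runs of $T$ it is nonzero only at $i$, a contradiction.

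**Step 3: overdetermined systems.** Condition on the first column and on a set $S$ of runs. Let $W\subset U$ be a fixed subspace with
$$\dim W\le n-|S|-v,\qquad v\ge n^{0.95}.$$
Consider the event that some $f\in W$ vanishes at all runs outside $S$ and is divisible by no $x-x_j$ with $j\notin S$. We claim that its probability is at most $n^{-v/10}$.

Expose all but $\lfloor v/2\rfloor$ of the remaining runs, one at a time. Keep track of the subspace of $W$ vanishing at those already exposed. Call run $j$ a *failure* if this subspace contains a polynomial not divisible by $x-x_j$, and yet vanishes entirely at $P_j$. A failure has conditional probability at most $4\Delta/v$.

On the event considered, every other step lowers the dimension, so there are at least $v/2$ failures. The probability of this is at most
$$(8en\Delta/v^2)^{v/2}\le n^{-v/10},$$
because $\Delta\le\sqrt{2n}$.

**Step 4: condition (c).** Let $f\in U$ be nonzero and vanish on $D$. Let $F\subset\mathbb F_p$ be the set of $t$ such that $x-t$ divides $f$, and put $k=|F|$. The first column contains all $p\ge\ell_0$ residues, so $f$ is not a polynomial in $x$ alone. Thus $k<\ell_1$, by Lemma 2(3).

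First fix a possible $F$ with $k\ge n^{0.98}$. Let $S$ consist of the at most $2k$ runs with $x_j\in F$. Let $W$ consist of the multiples of $\prod_{t\in F}(x-t)$ in $U$. Its codimension is
$$\sum_\beta\min(k,n_\beta)\ge k+k\,\frac{n-\ell_0}{\ell_1}\ge2.4k.$$
Step 3 applies with $v=0.4k$. There are at most $(en^{0.02})^k$ choices of $F$, so the total probability is negligible.

Next suppose that $k<n^{0.98}$ and that $\partial f/\partial y$ vanishes at more than $3n^{0.99}$ runs. Choose among them a set $T$ of $m=\lceil n^{0.99}\rceil$ runs with distinct residues $x_j$. Let $W$ be the subspace of $U$ whose members vanish on $T$ together with their $y$-derivatives.

Under (S), the polynomials $\phi_i^2$ and $(y-y_i)\phi_i^2$, $i\in T$, belong to $U$ and show that $\dim W=n-2m$. This last equality depends only on the runs in $T$. Whenever it holds, apply Step 3 with $v=m/2$ and $S=T\cup\{j:x_j\in F\}$. There are at most $\binom nm^2\le(e^2n^{0.02})^m$ pairs $(T,F)$, each contributing at most $n^{-m/20}$. The total is again negligible.

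We have shown that, for each $p$, a design without collisions is $p$-admissible outside an event of negligible probability. Together with Step 1, this proves part 1.

**Step 5: the corank.** Let $r(D)$ be the corank modulo $p$. Let $r_i(D)$ be the dimension of the space of left null vectors with $i$th entry zero, so that $r(D)-1\le r_i(D)\le r(D)$.

Choose a uniform ordered pair $(i,j)$ of distinct runs, and let $D'$ be obtained by exchanging $y_i$ and $y_j$. The involution $(D,i,j)\mapsto(D',j,i)$ preserves the distribution. Fix $s\ge2$. The following two events, each including the requirement that neither design has a collision, are therefore equally likely:
$$\mathcal D:\ r_i(D)\ge s,\ \ r_j(D')<r_i(D);\qquad\mathcal U:\ r_j(D')\ge s,\ \ r_i(D)<r_j(D').$$
To pass from the matrix defining $r_i(D)$ to that defining $r_j(D')$, we delete the row of $P_j$ and add that of the new run $P'_i$.

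Let $D$ be $p$-admissible with $r(D)\ge1$, and fix a nonzero $f\in U$ vanishing on $D$. If $\partial f/\partial y$ is nonzero at $P_i$, then $f(P'_i)=0$ for at most $2\Delta$ values of $j$. By (c), $f(P'_i)=0$ has probability at most $4n^{-0.01}$. Whenever $f(P'_i)\ne0$, the added row is independent of the others.

Put $q_s=\Pr(D\text{ is }p\text{-admissible and }r(D)\ge s)$. The event $\mathcal U$ requires $r(D)\ge s-1$ and $f(P'_i)=0$. Hence $\Pr(\mathcal U)$ is at most $4n^{-0.01}q_{s-1}$ plus a negligible term.

Conversely, suppose $D$ is $p$-admissible with $r(D)\ge s+1$. By (b), with probability at least $1/Q$ the index $j$ lies in the support of a left null vector whose $i$th entry is zero. Deleting row $j$ then lowers the nullity. A collision is created with probability $O(1/n)$. Hence $\Pr(\mathcal D)\ge q_{s+1}/(2Q)$.

It follows that $q_{s+1}$ is at most $n^{-1/200}q_{s-1}$ plus a negligible term. Iterating proves part 2. ∎

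## Appendix B: Corner cuts with a long axis

We prove Theorem 4 when $\ell_0>n/2+n^{0.98}$. Here $\Delta\le\rho\le2^{d+1}\le n^{0.01}$. Sort the runs and write them as $(i,z_i)$, $0\le i<n$, where $z$ collects all factors other than $x$.

Put $R=\lceil n^{0.1}\rceil$. By Huxley's theorem there are primes $p_0>p_1>\dots>p_R$ in $[n/2+n^{0.98}/4,\ n/2+n^{0.98}/2]$ whose successive differences lie in $[n^{0.6},3n^{0.6}]$.

Let $p=p_t$ and $m=n-p$. Let $V$ be the space of pairs $(h,f)$ over $\mathbb F_p$, where $h$ is a polynomial in $x$ of degree less than $\ell_0-p$, and $f$ is spanned by the terms of $L$ which involve $z$. Then $\dim V=m$. Define linear forms on $V$ by
$$\Phi_i(h,f)=h(i)+f(i,z_{i+p})-f(i,z_i),\qquad0\le i<m.$$
Let $\mathcal E_t$ be the event that they are dependent. It is determined by the runs outside $[n-p_t,p_t)$, and these sets of runs increase with $t$.

**Singularity implies every $\mathcal E_t$.** Suppose a nonzero rational polynomial $f_0(x)+f(x,z)$ in the span of $L$ vanishes on $D$, where every term of $f$ involves $z$. Then $f\ne0$, and we scale so that its coefficients are coprime integers. Now $f_0$ takes integer values at $0,\dots,n-1$, so
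$$f_0=\sum_{a<\ell_0}c_a\binom xa,\qquad c_a\in\mathbb Z.$$
We have $\binom{i+p}a\equiv\binom ia+\binom i{a-p}\pmod p$. Hence $f_0(i+p)-f_0(i)\equiv h(i)$, where $h=\sum_{a\ge p}c_a\binom x{a-p}$. This polynomial is defined over $\mathbb F_p$ because $\ell_0<2p$. The nonzero pair $(h,f)$ is annihilated by all the $\Phi_i$, so they are dependent.

**Exposing one form.** For $k\ge0$ let $V_k=\{v\in V:x^kv\in V\}$, where $x$ multiplies both components. Then $\dim V_k\ge m-\rho k$. Suppose some of the forms $\Phi_l$, $l\ne i$, have been exposed and have a nonzero common kernel $W$ in $V_k$. Suppose also that at least one of the runs $i,i+p$ is unexposed, as are all runs in $[n-p,p)$. We claim that $\Phi_i$ vanishes on $W$ with probability at most
$$q=4n^{-0.97}.$$

Take a nonzero $(h,f)\in W$ of least degree in $x$. It is not divisible by $x-i$, since the quotient would also lie in $W$. If $f(i,\cdot)$ is the zero polynomial, then $\Phi_i(h,f)=h(i)\ne0$. Otherwise $f(i,\cdot)$ is nonconstant, as it has no constant term. The Schwartz–Zippel lemma, applied to the later of the two runs to be exposed, then proves the claim.

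**Passing from one prime to the next.** Let $t\ge1$ and $\gamma=p_{t-1}-p_t$. The forms with $\gamma\le i<m-\gamma$ involve only runs outside $[n-p_{t-1},p_{t-1})$. Call them *old*.

Suppose the old forms satisfy a nontrivial relation $\sum u_i\Phi_i=0$. Testing it on pairs $(h,0)$ shows that $u$ has more than $\ell_0-p\ge n^{0.98}/2$ nonzero entries. Put $k=\lceil n^{1/2}\rceil$. Since $\Phi_i(xv)=i\,\Phi_i(v)$, the vectors $(i^au_i)$, $0\le a<k$, are $k$ independent relations among the old forms restricted to $V_k$.

Expose the old forms one at a time. Their common kernel in $V_k$ is nonzero before each step, because $\dim V_k\ge m-2\gamma$. At least $k$ steps must fail to reduce it. Thus the old forms are dependent with probability at most $\binom nkq^k\le e^{-k}$.

Now condition on the runs outside $[n-p_{t-1},p_{t-1})$, and suppose the old forms are independent. Each of the other $2\gamma$ forms involves its own unexposed run. So $\mathcal E_t$ has conditional probability at most $2\gamma q\le1/2$. Therefore
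$$\Pr(D\text{ does not identify }L)\le\Pr(\mathcal E_1\cap\dots\cap\mathcal E_R)\le2^{-R}+Re^{-k},$$
which is negligible. ∎
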